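# Kernel Entropy Estimation: Exact Conditions for Power-Law Bandwidths, and the Optimal Remainder Under Fisher Information and Moment Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Eggermont and LaRiccia gave sufficient conditions for the negative entropy of a kernel density estimator to equal the sample mean of $\log g$ plus a negligible remainder. For their kernel and any density $g$ on $\mathbb R^d$ with $\mathbb E[\log^2 g(X)]<\infty$, we give necessary and sufficient conditions for the remainder to have a prescribed polynomial order for all bandwidths $h\asymp n^{-\alpha}$, where $0<\alpha<1/d$. We then find the smallest remainder that any estimator can guarantee when two Fisher information numbers and a moment of order $M$ are bounded by a sufficiently large constant. Its exact order is $(n\log n)^{-4M/((4+d)M+4d)}$, and a corrected kernel estimator with bandwidth depending on $M$ attains it. An estimator that is best asymptotically normal whenever these three quantities are finite exists if and only if $d\le3$ and $M\ge 4d/(4-d)$.

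**Index Terms**—Entropy estimation, Hellinger distance, kernel density estimators, Laguerre polynomials, martingales, minimax lower bounds.

## I. INTRODUCTION

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with density $g$. Let $s$ be the density with Fourier transform $(1+|\xi|^2)^{-d}$, which for $d=1$ is the double exponential density. Put $s_h=h^{-d}s(\cdot/h)$ and

$$g^{nh}(x)=\frac1n\sum_{i=1}^n s_h(x-X_i),\qquad g_h=s_h*g. \tag{1.1}$$

The negative entropy $H(g)=\int g\log g$ may be estimated by $H(g^{nh})$. Our subject is the remainder in

$$H(g^{nh})=S_n+\varepsilon_{nh},\qquad S_n=\frac1n\sum_{i=1}^n\log g(X_i). \tag{1.2}$$

If $\mathbb E[\log^2g(X)]<\infty$ and $\varepsilon_{nh}=o(n^{-1/2})$ almost surely, the estimator inherits from $S_n$ the law of the iterated logarithm and

$$\sqrt n\,\{H(g^{nh})-H(g)\}\to_d N(0,\operatorname{Var}[\log g(X)]). \tag{1.3}$$

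This variance is the information bound, see Levit [14], and an estimator with this limit is called best asymptotically normal.

Eggermont and LaRiccia [7] assume that $\mathbb E|X|^M<\infty$ and that

$$I(g)=\int\frac{|\nabla g|^2}{g},\qquad J(g)=\int\frac{(\Delta g)^2}{g} \tag{1.4}$$

are finite. For $d=1$, $M>\kappa>2$ and $h\asymp n^{-\kappa/(3\kappa+2)}$, they prove that $\varepsilon_{nh}=O(n^{-2\kappa/(3\kappa+2)}\log^pn)$ almost surely for each $p>1$. They also propose the above kernel for $d\ge2$, where their bound does not give (1.3). We improve their theorem in two ways.

First, we replace its hypotheses by necessary and sufficient ones. Define

$$\omega(t)=\sup_{|z|\le t}\int\big(\sqrt{g(x+z)}-\sqrt{g(x)}\big)^2dx,\qquad \tau(t)=\int\min(g,t). \tag{1.5}$$

Let $\mathbb E[\log^2g(X)]<\infty$ and $0<\alpha<1/d$. We show that $\varepsilon_{nh}=o(n^{-\rho})$ almost surely for all $h\asymp n^{-\alpha}$ exactly when $\omega(t)=o(t^{\rho/\alpha})$ and $\tau(t)=o(t^{\rho/(1-\alpha d)})$. With $\rho=\frac12$, the same conditions characterize (1.3) for these bandwidths. No derivative of $g$ and no moment of $X$ is involved.

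Second, we keep the hypotheses of [7], with any $M>0$, and optimize over all estimators. The best remainder has exact order

$$r_n=(n\log n)^{-\gamma},\qquad \gamma=\Big(1+\frac d4+\frac dM\Big)^{-1}. \tag{1.6}$$

On the line, this raises the exponent from $2\kappa/(3\kappa+2)$ to $4M/(5M+4)$. The moment needed for best asymptotic normality is $4/3$, $4$ and $12$ in dimensions one, two and three, endpoints included.

Joe [12] and Hall and Morton [9] showed that tails, smoothness and dimension jointly govern the root-$n$ consistency of kernel entropy estimators. The most general efficiency results we know for unbounded supports concern weighted nearest neighbor estimators, see Berrett, Samworth and Yuan [4] and Berrett and Samworth [3]. Under local Hölder conditions they reach every dimension, and they cover some densities for which $H(g^{nh})$ fails. Their conditions are sufficient ones, and they do not identify the order of the remainder.

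The gain from $n$ to $n\log n$ by polynomial approximation comes from the discrete theory, see Valiant and Valiant [17], Wu and Yang [18], and Jiao *et al.* [11]. Han *et al.* [10] carried it to Lipschitz balls of densities with compact support or light tails. These papers measure the distance to the entropy itself, for which the rate cannot be faster than $n^{-1/2}$. We use their approximation and moment matching ideas to study the distance to $S_n$, which can be much smaller.

From [7] we take the monotonicity in $h$, the use of the kernel as a Green's function, and the splitting of the remainder by means of the divergence

$$D(f_1,f_2)=\int\{f_1\log(f_1/f_2)+f_2-f_1\}.$$

The main additional tool is a martingale bound in which the fluctuation of the remainder is controlled by the same quantities as its bias.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $h$, and $Y$ has density $s$ and is independent of the data. Derivatives in (1.4) are weak derivatives, and $0/0=0$. We always write

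$$u=(nh^d)^{-1}.$$

## II. ASSUMPTIONS AND THEOREMS

The only assumption of the main theorem is the one needed to state (1.3):

$$\mathbb E[\log^2g(X)]<\infty. \tag{2.1}$$

*Main Theorem 1:* Assume (2.1), and let $0<\alpha<1/d$ and $\rho>0$. The following are equivalent.

(a) For every $K>1$, $\ \sup\{|\varepsilon_{nh}|:K^{-1}\le n^\alpha h\le K\}=o(n^{-\rho})$ almost surely.

(b) For every deterministic sequence $h\asymp n^{-\alpha}$, $\ \varepsilon_{nh}=o_P(n^{-\rho})$.

(c) $\omega(t)=o(t^{\rho/\alpha})$ and $\tau(t)=o(t^{\rho/(1-\alpha d)})$ as $t\to0$.

The equivalence also holds with $O$ in place of $o$ throughout. For $\rho=\frac12$, the $o$ versions are equivalent to

(d) The limit (1.3) holds for every deterministic sequence $h\asymp n^{-\alpha}$.

Statement (a) covers data-driven bandwidths of order $n^{-\alpha}$. To compare with [7], note that $\omega(t)\le I(g)t^2/4$. Also $\tau(t)\le CtR^d+R^{-M}\mathbb E|X|^M$ for all $R>0$, so that

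$$\tau(t)\le Ct^{M/(M+d)}\quad\text{if }\mathbb E|X|^M<\infty. \tag{2.2}$$

Thus for $d=1$, (2.1), $I(g)<\infty$ and a moment of order $M$ give $\varepsilon_{nh}=O(n^{-2M/(3M+2)})$ almost surely for $h\asymp n^{-M/(3M+2)}$. The condition on $J$, the logarithm, and the loss from $M$ to $\kappa$ all disappear.

In the other direction, the triangle inequality and concavity give

$$\omega(at)\le(1+a)^2\omega(t)\quad(a>0),\qquad \tau(t)\ge t\,\tau(1)\quad(t\le1). \tag{2.3}$$

Hence $\omega(t)\ge ct^2$ for small $t$, and (c) forces $\rho<\min(2\alpha,1-\alpha d)\le 2/(2+d)$. In the $O$ version equality is allowed. In particular, (d) requires $d=1$ and $\frac14<\alpha<\frac12$, so it fails for every density satisfying (2.1) when $d\ge2$.

For example, a Gamma density of shape $a<2$ has $\omega(t)\asymp t^a$ and $\tau(t)\asymp t\log(1/t)$. It satisfies (d) for some $\alpha$ exactly when $a>1$, although its Fisher information is infinite.

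The theorem rests on three lemmas, proved in Sections III–V under (2.1). Write

$$B(h)=H(g)-H(g_h)\in[0,\infty],\qquad \bar\tau(t)=\int_0^t\tau(z)\,\frac{dz}z.$$

*Lemma 1:* $H(g^{nh})$ is nonincreasing in $h$. There is a function $\delta\ge0$ such that, for all $n$ and $h$,

$$\tfrac18\omega(h)\le B(h)\le\sum_{j\ge1}\delta(2^{-j}h),\qquad \delta(h)\le\min\{C\omega(h),\ \mathbb E\varepsilon_{nh}-\mathbb E\varepsilon_{n,2h}\}.$$

*Lemma 2:* Suppose that $\omega(t)+\tau(t)=O(t^\sigma)$ as $t\to0$ for some $\sigma>0$. For every $\eta>0$ and $n^{-1/d}\le h\le1$,

$$\mathbb P\Big[|\varepsilon_{nh}-\mathbb E\varepsilon_{nh}|>n^{\eta-1/2}\{\omega(h)+\tau(u)+n^{-1}\}^{1/2}\Big]\le C_\eta n^{-2}.$$

*Lemma 3:* If $B(h)<\infty$, then $\mathbb E\varepsilon_{nh}=\mathbb ED(g^{nh},g_h)-B(h)$, and

$$c\tau(u)-C\omega(h)-Cn^{-1}\le\mathbb ED(g^{nh},g_h)\le e^2\bar\tau(u)+B(h).$$

*Proof of Main Theorem 1:* We treat the $o$ version; the $O$ version is proved in the same words. Clearly (a) implies (b), and for $\rho=\frac12$, (b) implies (d). Suppose first that $\rho<\frac34$.

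Assume (c). Then $B(t)=o(t^{\rho/\alpha})$ by Lemma 1, and $\bar\tau(t)=o(t^{\rho/(1-\alpha d)})$. At $h=K^{\pm1}n^{-\alpha}$, Lemma 3 gives $\mathbb E\varepsilon_{nh}=o(n^{-\rho})$. Lemma 2 and the Borel–Cantelli lemma give $\varepsilon_{nh}-\mathbb E\varepsilon_{nh}=O(n^{\eta-(1+\rho)/2})$ almost surely, which is $o(n^{-\rho})$ for small $\eta$. Monotonicity in $h$ now yields (a).

For the converse, let $e_n$ be the maximum of $|\mathbb E\varepsilon_{nh}|$ over $1\le n^\alpha h\le4$. By monotonicity it is attained at an endpoint. We claim that, for $0<r<1$,

$$e_n=o(n^{-r})\ \Longrightarrow\ \omega(t)=o(t^{r/\alpha})\ \text{ and }\ \tau(t)=o(t^{r/(1-\alpha d)}), \tag{2.4}$$

and likewise with $O$. Indeed, for small $t$ and $n=\lceil t^{-1/\alpha}\rceil$, Lemma 1 gives $\delta(t)\le2e_n$. So $\delta$, and then $B$ and $\omega$, are $o(t^{r/\alpha})$. Lemma 3 at $h=n^{-\alpha}$ gives $\tau(n^{\alpha d-1})=o(n^{-r})$. Since $\tau$ is monotone, (2.4) follows.

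Now assume (b), or assume (d) with $\rho=\frac12$. The entropy bounds for a mixture of two densities give

$$0\le(1-n^{-1})H(g^{n-1,h})+n^{-1}H(s_h)-H(g^{nh})\le(1+\log n)/n.$$

So changing one observation changes $H(g^{nh})$ by at most $(1+\log n)/n$. The Efron–Stein inequality and (2.1) give $\operatorname{Var}\varepsilon_{nh}\le Cn^{-1}\log^2n$. It follows that $e_n=O(n^{-r})$ for every $r<\min(\rho,\frac12)$.

By (2.4), Lemma 2 is now applicable, and it gives $\varepsilon_{nh}-\mathbb E\varepsilon_{nh}=O_P(n^{\eta-(1+r)/2})$ at both endpoints. As $\rho<\frac34$, this is $o_P(n^{-\rho})$ for suitable $r$ and $\eta$. Under (b) we conclude that $e_n=o(n^{-\rho})$. The same holds under (d), because $\sqrt n\{S_n-H(g)\}$ already has the limit in (1.3). A second use of (2.4) gives (c).

Finally, let $\rho\ge\frac34$. Then (c) is false by (2.3). So are (a) and (b), since they would imply (c) with $\rho=0.7>\frac23$. Q.E.D.

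The results on the rate (1.6) are Theorem 2 in Section VI and Theorem 3 in Section VII.

## III. MONOTONICITY AND THE SMOOTHING BIAS

The kernel $s(x)$ is proportional to $|x|^{d/2}K_{d/2}(|x|)$, where $K_\nu$ is the modified Bessel function [1, Ch. 9]. Since $(r^\nu K_\nu)'=-r^\nu K_{\nu-1}$ and $K_{\nu-1}\le K_\nu$ for $\nu\ge\frac12$, the kernel is radially decreasing, and

$$\log s_h\text{ and }\log g_h\text{ are Lipschitz with constant }1/h. \tag{3.1}$$

Moreover, $\mathbb Ee^{|Y|/2}<\infty$ and $s(0)=(4\pi)^{-d/2}\Gamma(d/2)/\Gamma(d)\le\frac12$. We use the elementary inequalities

$$\begin{gathered}(\sqrt r-1)^2\le r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2,\\ r\log^2r\le(2+\log_+r)^2(\sqrt r-1)^2.\end{gathered} \tag{3.2}$$

Convexity of the squared Hellinger distance and (2.3) give

$$A(h):=\int(\sqrt g-\sqrt{g_h})^2\le\mathbb E\,\omega(h|Y|)\le C\omega(h). \tag{3.3}$$

Consider the densities $P_h(x,y)=g(x)s_h(y-x)$ and $Q_h(x,y)=g_h(y)s_h(y-x)$. We have

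$$\tfrac18\omega(h)\le\iint(\sqrt{P_h}-\sqrt{Q_h})^2\le C\omega(h). \tag{3.4}$$

To see this, write the middle term as $\int a\,s_h$, where $a(z)=\int(\sqrt{g(\cdot-z)}-\sqrt{g_h})^2$. The upper bound follows from $a(z)\le2\omega(|z|)+2A(h)$. For $|t|\le h$ we have $\int(\sqrt{g(\cdot-t)}-\sqrt g)^2\le2a(z)+2a(z+t)$ and $s_h(z)\le e\,s_h(z+t)$. Integration against $s_h(z)\,dz$ gives the lower bound.

*Proof of Lemma 1:* For a density $f$ and a probability measure $\mu$, put

$$\mathcal I(f,\mu)=\int D\big(f(\cdot-t),\mu*f\big)\,\mu(dt).$$

This is the mutual information between $T$ and $T+X'$, for independent $T\sim\mu$ and $X'\sim f$. It equals $H(f)-H(\mu*f)$ when $f\log f$ is integrable. We use four standard properties [16, Chs. 3–5]:

- It is convex in $f$.
- It is lower semicontinuous under weak convergence.
- Replacing $\mu*f$ in its definition by another density cannot decrease it.
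- It obeys the chain rule $\mathcal I(f,\mu*\mu')=\mathcal I(f,\mu)+\mathcal I(\mu*f,\mu')$.

For $h<h'$ and $\theta=(h/h')^2$,

$$\frac{1+h^2|\xi|^2}{1+h'^2|\xi|^2}=\theta+\frac{1-\theta}{1+h'^2|\xi|^2}$$

is a characteristic function. As in [7], it follows that $s_{h'}=\mu*s_h$ for a probability measure $\mu$, which proves the monotonicity. For $h'=2h$ call this measure $\mu_h$. It is the dilation by $h$ of a fixed measure with moments of all orders.

Put $\delta(h)=\mathcal I(g_h,\mu_h)$. Jensen's inequality gives $\delta(h)\le\mathbb E\,\mathcal I(g^{nh},\mu_h)=\mathbb E\varepsilon_{nh}-\mathbb E\varepsilon_{n,2h}$. Convolution decreases Hellinger distances, so by (3.1), (3.2) and (2.3),

$$\delta(h)\le\int D\big(g_h(\cdot-t),g_h\big)\mu_h(dt)\le\int(2+|t|/h)\,\omega(|t|)\,\mu_h(dt)\le C\omega(h).$$

With $h_j=2^{-j}h$, the chain rule gives $\mathcal I(g_{h_m},\mu_{h_m}*\dots*\mu_{h_1})=\sum_{j=1}^m\delta(h_j)$. As $m\to\infty$, the two arguments converge weakly to $g$ and $s_h$. Hence $B(h)=\mathcal I(g,s_h)\le\sum_j\delta(h_j)$.

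Finally, $B(h)=D(P_h,Q_h)\ge\omega(h)/8$ by (3.2) and (3.4). Q.E.D.

## IV. MARTINGALE BOUNDS

In this section $n\ge3$, $n^{-1/d}\le h\le1$, and $\Lambda=\log^2n$. We assume that

$$A(t)+\tau(t)\le L_1t^\sigma,\qquad0<t\le1, \tag{4.1}$$

which follows from the hypothesis of Lemma 2 by (3.3). Constants depend on $g$ only through $L_1$ and $\sigma$.

*Lemma 4:* Under (4.1), each of $|\log g(X)|$, $|\log g_h(X)|$ and $|\log g_h(X+hY)|$ exceeds $x$ with probability at most $Ce^{-cx}$.

*Proof:* We have $\mathbb P[g(X)\le z]\le\tau(z)$ and $\mathbb P[g(X)>4g_t(X)]\le4A(t)$. Since $g_t\le t^{-d}$, both tails of $\log g(X)$ are covered. The upper tail of $\log g_h(X)$ then follows from $\mathbb E[g_h(X)/g(X)]\le1$.

For $z<1$ and $t=hz^{1/(2d)}$, radial monotonicity of $s$ gives $g_h\ge\sqrt z\,g_t$. Thus $\mathbb P[g_h(X)\le z]\le4A(t)+\tau(4\sqrt z)$, which bounds the lower tail. By (3.1), the third variable differs from the second by at most $|Y|$. Q.E.D.

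*Lemma 5:* Let $F$ be an integrable symmetric function of $X_1,\dots,X_n$. Suppose that $nF=F'+\xi(X_n)$, where $F'$ and the function $\xi$ depend only on $X_1,\dots,X_{n-1}$. Let $b\ge1$ and $\beta\ge1/n$, and assume that

(i) $\|\xi(X_n)\|_q\le C_qb\Lambda$ for all $q<\infty$;

(ii) $\int g\xi^2\le Cb^2\Lambda^7\beta$ outside an event of probability at most $Cne^{-\Lambda/3}$.

Then $\mathbb P[|F-\mathbb EF|>bn^{\eta-1/2}\beta^{1/2}]\le C_\eta n^{-2}$ for each $\eta>0$.

*Proof:* Let $d_i$ be the martingale differences of $F$ for $\mathcal F_i=\sigma(X_1,\dots,X_i)$. For $q\ge2$, the Burkholder–Rosenthal inequality [5] states that

$$\Big\|\sum d_i\Big\|_q\le C_q\Big\|\sum\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big\|_{q/2}^{1/2}+C_q\Big(\sum\|d_i\|_q^q\Big)^{1/q}.$$

Let $\xi_i$ be $\xi(X_n)-\int g\xi$ with $X_i$ and $X_n$ interchanged. Then $nd_i=\mathbb E[\xi_i\mid\mathcal F_i]$, so Jensen's inequality gives

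$$\|F-\mathbb EF\|_q\le C_qn^{-1/2}\Big\|\int g\xi^2\Big\|_{q/2}^{1/2}+C_qn^{1/q-1}\|\xi(X_n)\|_q.$$

The exceptional event in (ii) contributes at most $(Cne^{-\Lambda/3})^{1/q}\|\xi(X_n)\|_{2q}^2\le C_qb^2/n$ to $\|\int g\xi^2\|_{q/2}$. Thus $\|F-\mathbb EF\|_q\le C_qb\Lambda^4n^{1/q-1/2}\beta^{1/2}$. Apply Markov's inequality with $q\ge4/\eta$. Q.E.D.

To verify (ii) we use a consequence of Bernstein's inequality in Hilbert space, see Pinelis [15, Th. 3.4]. If independent centered vectors $\zeta_i$ satisfy $\|\zeta_i\|\le a_1$ and $\sum\mathbb E\|\zeta_i\|^2\le a_2^2$, then

$$\mathbb P\Big[\big\|\textstyle\sum\zeta_i\big\|>\Lambda(a_1+a_2)\Big]\le2e^{-\Lambda/3}. \tag{4.2}$$

Put

$$w(x)=\frac{s(x/h)}{s(0)},\qquad Z(x)=\sum_{i<n}w(x-X_i),\qquad\lambda=\mathbb EZ=\frac{(n-1)h^d}{s(0)}\,g_h,\qquad v=\frac1{1+\lambda}.$$

Then $e^{-|x|/h}\le w(x)\le1$ and $\lambda\ge g_h/u\ge g_h$. Where $\frac14\le g/g_h\le4$ we have $(g+g_h)v\le C\min(g,u)$, and elsewhere $g+g_h\le5(\sqrt g-\sqrt{g_h})^2$. Therefore

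$$V:=n^{-1}+\int(g+g_h)v\le C\{A(h)+\tau(u)+n^{-1}\}. \tag{4.3}$$

We also need a covering bound of the kind used by Devroye and Wagner [6]. For every finite measure $\nu\ne0$ and every $x$,

$$\int\frac{w(x-y)}{(w*\nu)(y)}\,\nu(dy)\le C. \tag{4.4}$$

Indeed, partition $\mathbb R^d$ into cubes $Q$ of side $h$. On $Q$ we have $w*\nu\ge e^{-\sqrt d}\nu(Q)$, and $\sum_Q\sup_Qw(x-\cdot)\le C$ by (3.1).

Let $\|\cdot\|$ be the norm of $L^2((g+g_h)\,dx)$. By (4.4), the summands of $vZ$ satisfy $\|v\,w(\cdot-X_i)\|^2\le\int(g+g_h)w(\cdot-X_i)/\lambda\le C/n$. Their variances add up to at most $\int(g+g_h)v^2\lambda\le V$. So, outside an event of probability $2e^{-\Lambda/3}$, we have $\|v(Z-\lambda)\|^2\le C\Lambda^2V$.

Put $\zeta=\log\{(1+Z)/\lambda\}$. Since $1/n\le v(1+Z)\le n$,

$$|\zeta|\le\log(1+1/\lambda)+\min\{1,2v|Z-\lambda|\}\log n,\qquad\frac1{1+Z}\le2v+2v|Z-\lambda|. \tag{4.5}$$

Where $\log(1+1/\lambda)\le\Lambda$, this logarithm is at most $2\Lambda v$. By Lemma 4, the remaining set contributes at most $C/n$ to its squared norm. Hence, outside the same event,

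$$\|\zeta\|^2+\|(1+Z)^{-1}\|^2\le C\Lambda^3V. \tag{4.6}$$

The same truncation at $\Lambda$, combined with (3.2) and (3.4), gives

$$\mathbb E\log^2\frac{g(X)}{g_h(X)}\le C\Lambda^2A(h)+\frac Cn,\qquad\mathbb E\log^2\frac{g(X)}{g_h(X+hY)}\le C\Lambda^2\omega(h)+\frac Cn. \tag{4.7}$$

*Proof of Lemma 2:* We have $g^{nh}=s(0)u\{Z+w(\cdot-X_n)\}$. Give the last kernel the weight $t$, and integrate the derivative of $H$ over $0\le t\le1$. This puts $F=\varepsilon_{nh}$ in the form of Lemma 5, with

$$\xi(x)=\int s_h(y-x)\Big\{\log\frac{g_h(y)}{g(x)}+\zeta(y)-\int_0^1\log\frac{1+Z(y)}{t\,w(y-x)+Z(y)}\,dt\Big\}dy.$$

The last logarithm lies between $0$ and $\min\{1/Z,\log(1/(tw))\}$. Its integral over $t$ is therefore at most $2(2+|y-x|/h)/(1+Z(y))$.

Condition (i), with $b=1$, follows from Lemma 4 and (4.5). By Cauchy–Schwarz,

$$\int g\xi^2\le C\,\mathbb E\log^2\frac{g(X)}{g_h(X+hY)}+C\int g_h\{\zeta^2+(1+Z)^{-2}\}.$$

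So (4.3), (4.6) and (4.7) give (ii) with $\beta=\omega(h)+\tau(u)+1/n$. Q.E.D.

## V. EXPECTED VALUES

*Proof of Lemma 3:* The identity follows by taking expectations in $H(g^{nh})=D(g^{nh},g_h)+\int g^{nh}\log g_h$.

Let $\Sigma=\operatorname{Var}g^{nh}=(s_h^2*g-g_h^2)/n$, so that $\Sigma\le ug_h$. Jensen's inequality for the law weighted by $g^{nh}/g_h$ gives the bound used in [7],

$$\mathbb ED(g^{nh},g_h)\le\int g_h\log(1+\Sigma/g_h^2)\le\int g_h\log(1+u/g_h).$$

For $r>0$ we have

$$\log(1+ur/g)\le e^2\log(1+u/g)+(\log r-2)_+,\qquad r(\log r-2)_+\le r\log r-r+1.$$

Also $\int g\log(1+u/g)=\int_0^u\!\int g/(g+z)\,dx\,dz\le\bar\tau(u)$. Take $r=P_h/Q_h$ and integrate against $P_h$; then take $r=g/g_h$ and integrate against $g$. For every $u>0$, this gives

$$\begin{aligned}\int g_h\log(1+u/g_h)&\le e^2\bar\tau(u)+B(h),\\ \int g\log(1+u/g_h)&\le e^2\bar\tau(u)+D(g,g_h).\end{aligned} \tag{5.1}$$

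The first line proves the upper bound. The second is needed in Section VI.

For the lower bound, (3.2) gives $D(g^{nh},g_h)\ge\frac12\int(g^{nh}-g_h)^2/(g^{nh}+g_h)$. The summands of $g^{nh}$ lie in $[0,u]$, so its third central moment is at most $u\Sigma$. By Cauchy–Schwarz,

$$\mathbb E\frac{(g^{nh}-g_h)^2}{g^{nh}+g_h}\ge\frac{\Sigma^2}{\mathbb E[(g^{nh}-g_h)^2(g^{nh}+g_h)]}\ge\frac{\Sigma}{u+2g_h}.$$

Restricting the convolution in $\Sigma$ to $|y-x|\le h$ and using (3.1), we get

$$\int\frac{\Sigma}{u+2g_h}\ge c\int\frac{gu}{u+g_h}-\frac1{2n}.$$

Where $g_h\le4g$ we have $\min(g,u)\le5gu/(u+g_h)$. Elsewhere $g\le(\sqrt{g_h}-\sqrt g)^2$. Hence $\tau(u)\le5\int gu/(u+g_h)+A(h)$, and (3.3) completes the proof. Q.E.D.

## VI. CORRECTING THE ESTIMATOR OF AHMAD AND LIN

We now fix $M>0$ and measure the hypotheses of [7] by

$$\mathcal L(g)=\int|x|^Mg+I(g)+J(g).$$

Let $\mathbf w_i$ be the list of the weights $w(X_i-X_j)$, $j\ne i$. For a symmetric function $\Phi$ on finite lists $\mathbf t$ of numbers in $[0,1]$, put

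$$H_\Phi=\log\{s(0)u\}+\frac1n\sum_{i=1}^n\Phi(\mathbf w_i). \tag{6.1}$$

Write $|\mathbf t|$ for the sum of the entries. The choice $\Phi(\mathbf t)=\log(1+|\mathbf t|)$ gives the estimator $\tilde H_{nh}=n^{-1}\sum\log g^{nh}(X_i)$ of Ahmad and Lin [2].

To correct it, let $k=\lceil\frac1{20}\log_2n\rceil$, let $\psi$ be the digamma function, and set

$$\ell(N)=\psi(N+1)-c_k(N),\qquad c_k(N)=(-1)^N\sum_{j=0}^{k-1}\frac{\binom{j+1}{N+1}}{(j+1)(j+2)}.$$

Note that $|c_k(N)|\le2^k\mathbf 1\{N<k\}$. Let $N_{\mathbf t}$ be a sum of independent Bernoulli variables whose means are the entries of $\mathbf t$. The corrected estimator $\hat H_{nh}$ is (6.1) with $\Phi(\mathbf t)=\mathbb E\,\ell(N_{\mathbf t})$. This $\Phi$ is a polynomial in the weights, so the estimator is not randomized.

*Theorem 2:* Let $d\ge1$ and $M,L>0$, and let $\gamma$ and $r_n$ be as in (1.6). For every deterministic sequence $h\asymp r_n^{1/4}$ there is a constant $C$ such that

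$$\sup_{\mathcal L(g)\le L}\mathbb P\big[|\hat H_{nh}-S_n|>Cr_n\big]\le Cn^{-2}.$$

In particular, $\hat H_{nh}=S_n+O(r_n)$ almost surely whenever $\mathcal L(g)<\infty$. Both statements hold for $\tilde H_{nh}$ if $r_n$ is replaced by $n^{-\gamma}$, in the bound and in the bandwidth.

The proof uses three lemmas. It does not use the bound on $I(g)$.

*Lemma 6:* $D(g,g_h)\le(2^d-1)J(g)h^4$.

*Proof:* We may assume $J(g)<\infty$, so that $\Delta g$ is integrable. The operator $T=(1-h^2\Delta)^{-1}$ is convolution with a positive probability density. Put $f_j=T^jg$, so that $f_d=g_h$ and $f_j-f_{j-1}=h^2T^j\Delta g$. As in [7], Cauchy–Schwarz gives $(T^j\Delta g)^2\le f_j\,T^j\{(\Delta g)^2/g\}$. Hence

$$\int f_{j-1}^2/f_j-1=\int(f_j-f_{j-1})^2/f_j\le J(g)h^4.$$

Young's inequality gives $g\log(f_{j-1}/f_j)\le g\log(g/f_{j-1})-g+f_{j-1}^2/f_j$. Therefore $D(g,f_j)\le2D(g,f_{j-1})+J(g)h^4$, and we iterate from $f_0=g$. Q.E.D.

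*Lemma 7:* If $N$ is binomial with $n-1$ trials and mean $\lambda>0$, then $\mathbb E\log(1+N)\ge\log\lambda$, and

$$|\mathbb E\,\ell(N)-\log\lambda|\le4\log\Big(1+\frac1{k\lambda}\Big)+\frac{C2^k\Lambda^2}n.$$

*Proof:* Let $N'$ be Poisson with mean $\lambda$. From $\psi(N+1)=\psi(1)+\int_0^1\{1-(1-t)^N\}\,dt/t$ we obtain the identity behind Grassberger's estimator [8],

$$\mathbb E\,\psi(N'+1)=\psi(1)+\int_0^\lambda\frac{1-e^{-t}}t\,dt=\log\lambda+E_1(\lambda),$$

where $E_1(\lambda)=\int_\lambda^\infty e^{-t}dt/t$.

For $N$, the term $e^{-t}$ in the middle expression becomes $(1-t/(n-1))^{n-1}$, which is smaller by at most $t^2e^{-t}/(n-1)$. So $0\le\mathbb E\psi(N+1)-\mathbb E\psi(N'+1)\le1/(n-1)$. Since $\psi\le\log$, the first assertion follows.

Next, $|\mathbb Ec_k(N)-\mathbb Ec_k(N')|\le C2^k\Lambda^2/n$. For $\lambda\le\Lambda$, this follows from Le Cam's bound $\lambda^2/(n-1)$ on the total variation distance [13]. For $\lambda>\Lambda$, the bound $|c_k(N)|\le4^k2^{-N}$ shows that both expectations are at most $4^ke^{-\lambda/2}$ in absolute value.

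It remains to bound $R_k=E_1(\lambda)-\mathbb Ec_k(N')$. The Laguerre polynomials $L_j$ and $L_j^{(1)}$, evaluated at $\lambda$, satisfy [1, Ch. 22]

$$L_j^{(1)}=\sum_i\binom{j+1}{i+1}\frac{(-\lambda)^i}{i!},\qquad\sum_jL_j^{(1)}z^j=\frac{e^{-\lambda z/(1-z)}}{(1-z)^2},$$

$$\lambda L_j^{(1)}=(j+1)(L_j-L_{j+1}),\qquad|L_j|\le e^{\lambda/2},\qquad|L_j^{(1)}|\le(j+1)e^{\lambda/2}.$$

Put $a_j=e^{-\lambda}L_j^{(1)}/\{(j+1)(j+2)\}$. Then $\mathbb Ec_k(N')=\sum_{j<k}a_j$ and $|a_j|\le1/(j+2)$. The recurrence and summation by parts show that $\sum a_j$ converges, with

$$\Big|\sum_{j\ge m}a_j\Big|\le\frac2{\lambda(m+2)}. \tag{6.2}$$

Integrate the generating function against $(1-z)\,dz$ over $[0,1]$, as Abel's theorem permits. The substitution $t=z/(1-z)$ gives

$$\sum_ja_j=e^{-\lambda}\int_0^\infty\frac{e^{-\lambda t}}{1+t}\,dt=E_1(\lambda).$$

Thus $R_k=\sum_{j\ge k}a_j$. If $k\lambda\ge1$, then $|R_k|\le2/(k\lambda)$ by (6.2). Otherwise, splitting the sum at $m=\lceil1/\lambda\rceil$ gives $|R_k|\le\log(1+1/(k\lambda))+2$. In both cases $|R_k|\le4\log(1+1/(k\lambda))$. Q.E.D.

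*Lemma 8:* Assume (4.1) and $n^{-1/d}\le h\le1$. If $F$ is $\hat H_{nh}-S_n$ or $\tilde H_{nh}-S_n$, the conclusion of Lemma 5 holds with $b=Ck^22^k$ and $\beta=A(h)+\tau(u)+1/n$.

*Proof:* We first show that both choices of $\Phi$ satisfy, with $z=|\mathbf t|$ and $0\le t\le1$,

$$|\Phi(\mathbf t)-\log(1+z)|\le\frac b{1+z},\qquad\Big|\Phi(\mathbf t,t)-\Phi(\mathbf t)-\frac t{1+z}\Big|\le\frac{bt}{(1+z)^2}. \tag{6.3}$$

For the logarithm this is Taylor's formula. For the corrected version let $N=N_{\mathbf t}$. Integrate $\mathbb E(1-x)^N\le e^{-zx}$ against $dx$ and $x\,dx$ on $[0,1]$. Together with Jensen's inequality, this gives

$$0\le\mathbb E\frac1{N+1}-\frac1{1+z}\le\frac4{(1+z)^2},\qquad\mathbb P[N<k]\le\mathbb E\frac{k(k+1)}{(N+1)(N+2)}\le\frac{8k^2}{(1+z)^2}.$$

The second part of (6.3) follows, because

$$\Phi(\mathbf t,t)-\Phi(\mathbf t)=t\,\mathbb E[(N+1)^{-1}-c_k(N+1)+c_k(N)].$$

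For the first part, use in addition $|\psi(N+1)-\log(N+1)|\le1/(N+1)$ and

$$1-\mathbb E\frac{1+z}{N+1}\le\mathbb E\log\frac{N+1}{1+z}\le0.$$

By (6.3), $F$ has the form required in Lemma 5, with

$$\xi(x)=\log\frac{g_h(x)}{g(x)}+\zeta(x)+\Big\{\sum_{i<n}\frac{w(x-X_i)}{Z(X_i)}-1\Big\}+\xi_0(x),$$

$$|\xi_0(x)|\le\frac b{1+Z(x)}+b\sum_{i<n}\frac{w(x-X_i)}{Z(X_i)^2}.$$

Here $Z(X_i)\ge1$, and $\sum_iw(x-X_i)/Z(X_i)\le C$ by (4.4). Condition (i) thus follows from Lemma 4 and (4.5).

For (ii), write $v_i=v(X_i)$ and

$$U(x)=\sum_{i<n}w(x-X_i)v_i,\qquad\Gamma(x)=\sum_{i<n}\frac{w(x-X_i)}{Z(X_i)}\sqrt{v_i}.$$

Since $\int g\,w(\cdot-X_i)=\lambda(X_i)/(n-1)$, the $i$th summand of $U$ has squared $L^2(g)$ norm at most $v_i/(n-1)$. By (4.2), outside an event of probability $Cne^{-\Lambda/3}$, we have (4.6) and

$$\int g(U-\mathbb EU)^2\le C\Lambda^2V,\qquad\sum_{i<n}v_i\le C\Lambda nV,\qquad|Z(X_i)-v_i^{-1}|\le3\Lambda v_i^{-1/2}\quad(i<n).$$

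For the last bound, (4.2) is applied conditionally on $X_i$. That bound and $Z(X_i)\ge1$ imply $1/Z(X_i)\le36\Lambda^2v_i$. Hence

$$|\xi|\le|\log(g_h/g)|+|\zeta|+|U-1|+b(1+Z)^{-1}+Cb\Lambda^2\Gamma.$$

By Cauchy–Schwarz and (4.4),

$$\int g\,\Gamma^2\le\frac Cn\sum_{i<n}\frac{\lambda(X_i)}{Z(X_i)}\,v_i\le C\Lambda^3V.$$

Finally, let $r=g/g_h$. Then $\mathbb EU-1=s_h*(r-1)-s_h*(rv)$, and $s_h*r\le C$ by (4.4). Factor $r-1=(\sqrt r-1)(\sqrt r+1)$ and use Cauchy–Schwarz again:

$$\int g(\mathbb EU-1)^2\le C\int g\;s_h*\{(\sqrt r-1)^2+rv\}\le C\{A(h)+V\}.$$

With (4.3), (4.6) and (4.7), these bounds give (ii). Q.E.D.

*Proof of Theorem 2:* We have $A(h)\le D(g,g_h)$. So Lemma 6 and (2.2) give (4.1) uniformly over the class, and (2.1) follows from Lemma 4. Also $nh^d\ge1$ for large $n$, since $\gamma d/4<1$.

Given $X_i=x$, the variable $N_{\mathbf w_i}$ is binomial with $n-1$ trials and mean $\lambda(x)$. Moreover, $s(0)u\lambda=(1-1/n)g_h$ and $\lambda\ge g_h/u$. Lemma 7 and (5.1), with $u/k$ in place of $u$, give

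$$|\mathbb E[\hat H_{nh}-S_n]|\le5D(g,g_h)+C\bar\tau(u/k)+Cn^{-9/10}\le Cr_n.$$

The last step uses $h^4\asymp(u/k)^{M/(M+d)}\asymp r_n$ and $\gamma<\frac45$.

In Lemma 8 we have $\beta\le Cn^{-\gamma}\log n$. So, with probability at least $1-Cn^{-2}$, the fluctuation is at most $Cn^{1/20+2\eta-(1+\gamma)/2}$. This is $o(r_n)$ for small $\eta$, since $(1-\gamma)/2>\frac1{10}$.

For $\tilde H_{nh}$, Lemma 7 and Jensen's inequality give $\log\lambda\le\mathbb E\log(1+Z)\le\log(1+\lambda)$. The same argument then applies with $u$ in place of $u/k$. Q.E.D.

## VII. LOWER BOUNDS

The rate $r_n$ cannot be improved, either uniformly or density by density.

*Theorem 3:* For each $d\ge1$ and $M>0$ there are $L_0,c_0>0$ with the following properties. Let $T_n$ be any sequence of estimators.

(i) For all $L\ge L_0$ and all large $n$,
$$\sup_{\mathcal L(g)\le L}\mathbb P[|T_n-S_n|\ge c_0r_n]\ge\tfrac25.$$

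(ii) For every positive sequence $a_n\to0$, there is one $C^\infty$ density with $\mathcal L(g)\le L_0$ for which
$$\limsup_n\mathbb P[|T_n-S_n|\ge a_nr_n]\ge\tfrac13.$$

*Corollary:* An estimator that is best asymptotically normal at every $g$ with $\mathcal L(g)<\infty$ exists if and only if $d\le3$ and $M\ge4d/(4-d)$. In that case $\hat H_{nh}$ with $h=(n\log n)^{-1/8}$ is one. Otherwise, no estimator is root-$n$ consistent at all such $g$.

Indeed, the condition means $\gamma\ge\frac12$. If it holds, apply Theorem 2 with moment order $4d/(4-d)$, for which $r_n=(n\log n)^{-1/2}$. If it fails, apply Theorem 3(ii) with $a_n=1/\log n$, and note that $S_n-H(g)=O_P(n^{-1/2})$.

Theorem 3 follows from a perturbation lemma. Its proof adapts the moment matching and change of measure of Wu and Yang [18] to the random target $S_n$.

*Lemma 9:* Let $g_0$ be a compactly supported density, let $0<\theta\le1$, and let $T_n$ be estimators. For all large $n$, there is a nonnegative $f\in C_c^\infty$, supported in $|x|\ge r_n^{-1/M}$, such that $W=\int f\le\theta r_n$, $\ \mathcal L(f)\le C\theta$, and

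$$\mathbb P[|T_n-S_n|\ge c_0\theta r_n]\ge\tfrac25\quad\text{under }g=(g_0+f)/(1+W).$$

The constants $C$ and $c_0$ depend only on $d$ and $M$.

*Proof:* We begin with two distributions having many common moments. Let $m=\lceil\log n\rceil$, $z=1-1/(2m)$ and $y_*=(2m)^{-2}$. Put

$$y(x)=|1-ze^{ix}|^2\in[y_*,4],\qquad F(x)=\sum_{|j|<m}(1-|j|/m)e^{ijx}\ge0.$$

For $p=0,1$, let $\nu_p$ assign mass $F(x_l)/(2m)$ to $y(x_l)$, where $x_l=\pi(2l+p)/(2m)$ and $0\le l<2m$.

The average over these nodes of an absolutely convergent Fourier series with coefficients $b_j$ is $\sum_j(-1)^{pj}b_{2mj}$. Since $Fy^j$ has degree below $2m$ for $0\le j\le m$, the $\nu_p$ are probability measures with the same first $m$ moments.

We have $\log y=-\sum_{j\ne0}z^{|j|}e^{ijx}/|j|$. So all Fourier coefficients of $F\log y$ are nonpositive, and those at $\pm2m$ are at most $-z^{3m}/3\le-1/24$. Writing $\kappa_p=\int\log y\,d\nu_p$, we obtain

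$$\kappa_1-\kappa_0\ge\tfrac16. \tag{7.1}$$

Let $\pi_p$ be the measure $(y_*/y)\nu_p(dy)$, completed to a probability measure by an atom at zero. The $\pi_p$ also share their first $m$ moments. Their mean is $y_*$, and $\int y\log y\,d\pi_p=y_*\kappa_p$.

Next we build the perturbations. Let $\varphi$ be the density proportional to $\exp\{-1/(1-|x|^2)\}$ on the unit ball, for which $\mathcal L(\varphi)<\infty$. Put $R=r_n^{-1/M}$ and $K=\lfloor\theta r_nn\log n\rfloor$. Since $(R/r_n^{1/4})^d=r_nn\log n$, the shell $R\le|x|\le CR$ holds $K$ disjoint closed balls of radius $r_n^{1/4}$. For large $n$ they miss the support of $g_0$.

Let $\varphi_j$ be the density $\varphi$ rescaled to the $j$th ball. Then $\mathcal L(\varphi_j)\le C/r_n$. Under prior $p$, draw $y_1,\dots,y_K$ independently from $\pi_p$ and set

$$f=\sum_jq_j\varphi_j,\qquad q_j=\frac{my_j}{400n},\qquad\bar W=\mathbb EW=\frac K{1600mn}\sim\frac{\theta r_n}{1600}.$$

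We now locate $S_n$ under each prior. With $g_*=g_0+\frac m{400n}\sum\varphi_j$, the quantity $O_n=n^{-1}\sum\log g_*(X_i)$ is a known function of the sample. If $N_j$ observations fall in the $j$th ball, then

$$S_n=O_n+\frac1n\sum_jN_j\log y_j-\log(1+W).$$

Given the $y_j$, the middle term has mean $\sum q_j\log y_j/(1+W)$ and variance at most $CWn^{-1}\log^2m$. The sums $W$ and $\sum q_j\log y_j$ have means $\bar W$ and $\bar W\kappa_p$. Their variances are at most $C\bar Wmn^{-1}\log^2m=o(\bar W^2)$. Since also $\bar W\kappa_p\to0$,

$$S_n=O_n+\bar W(\kappa_p-1)+o_P(\bar W),\qquad W=\bar W+o_P(\bar W). \tag{7.2}$$

The sample cannot distinguish the two priors. To see this, consider a Poisson process of intensity $2n(g_0+f)$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $g$. It therefore suffices to compare the laws of the counts in the $K$ balls.

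These counts are independent mixed Poisson variables, with parameters $2nq_j\le m/50$. Expand $e^{-x}x^N/N!$ in powers of $x$ and use the matching moments. The total variation distance for one count is then at most

$$\sum_{j>m}\frac{(m/25)^j}{j!}\le\sum_{j>m}(e/25)^j\le n^{-2}.$$

Since $K\le n$ for large $n$, the distance between the two laws of the sample tends to zero.

By (7.1) and (7.2), an estimate within $\bar W/20$ of $S_n$ identifies $p$, apart from an event of vanishing probability. Hence, under one of the priors, $|T_n-S_n|\ge\bar W/20$ has probability at least $\frac12-o(1)$. So there is a realization of $f$ with $W\le2\bar W$ for which this probability is at least $\frac25$. It satisfies $\mathcal L(f)\le CW/r_n\le C\theta$. Q.E.D.

*Proof of Theorem 3:* The functional $\mathcal L$ is positively homogeneous, and additive over disjoint supports. Part (i) is Lemma 9 with $g_0=\varphi$, $\theta=1$ and $L_0=\mathcal L(\varphi)+C$.

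For (ii), start from $g^{(0)}=\varphi$. Obtain $g^{(l)}$ from $g^{(l-1)}$ by Lemma 9 with $\theta=2^{-l}$ and $n=n_l$. Call the perturbation $f_l$ and its mass $W_l$. By letting $n_l$ grow fast enough, we ensure that

$$a_{n_l}\le c_02^{-l-1},\qquad\sum_{i>l}W_i\le\min\{c_02^{-l-1}r_{n_l},\ 1/(10n_l)\}.$$

The $g^{(l)}$ converge in $L^1$ to a density $g$. It is a locally finite combination of $\varphi,f_1,f_2,\dots$ with coefficients at most one. Thus $g$ is smooth and $\mathcal L(g)\le L_0$.

On the support of $g^{(l)}$, we have $g=g^{(l)}\prod_{i>l}(1+W_i)^{-1}$. For samples of size $n_l$ in this support, passing from $g^{(l)}$ to $g$ shifts $S_{n_l}$ by at most $c_02^{-l-1}r_{n_l}$. It also multiplies probabilities by at least $e^{-1/10}$. Therefore, under $g$,

$$\mathbb P[|T_{n_l}-S_{n_l}|\ge a_{n_l}r_{n_l}]\ge\tfrac25e^{-1/10}>\tfrac13$$

for every $l$. Q.E.D.

## VIII. CONCLUDING REMARKS

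Main Theorem 1 concerns all bandwidths of a given order, as does the theorem of [7]. The two bias terms in Lemma 3 have opposite signs, and the theorem does not exclude their cancellation along one sequence tuned to the unknown density.

The gain in Theorem 2 has two sources. The smoothing bias of $H(g^{nh})$ is $B(h)$, which by Lemma 1 is never of smaller order than $h^2$. Evaluating the logarithm at the observations replaces it by $D(g,g_h)=O(h^4)$, and this improves the exponent. The Laguerre correction then supplies the logarithmic factor, which settles the endpoint $M=4d/(4-d)$.

The second gain is purely asymptotic, since our choice has $k=1$ up to $n=2^{20}$. We have not tried to optimize the constants or to choose the bandwidth of Theorem 2 from the data.

## REFERENCES

[1] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. Washington, DC: Nat. Bur. Standards, 1964.

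[2] I. A. Ahmad and P. E. Lin, "A nonparametric estimation of the entropy for absolutely continuous distributions," *IEEE Trans. Inform. Theory*, vol. 22, pp. 372–375, 1976.

[3] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, pp. 668–690, 2023.

[4] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, pp. 288–318, 2019.

[5] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.

[6] L. Devroye and T. J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation," *Ann. Statist.*, vol. 8, pp. 231–239, 1980.

[7] P. P. B. Eggermont and V. N. LaRiccia, "Best asymptotic normality of the kernel density entropy estimator for smooth densities," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1321–1326, 1999.

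[8] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138, 2003.

[9] P. Hall and S. C. Morton, "On the estimation of entropy," *Ann. Inst. Statist. Math.*, vol. 45, pp. 69–88, 1993.

[10] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, pp. 3228–3250, 2020.

[11] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2835–2885, 2015.

[12] H. Joe, "Estimation of entropy and other functionals of a multivariate density," *Ann. Inst. Statist. Math.*, vol. 41, pp. 683–697, 1989.

[13] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, pp. 1181–1197, 1960.

[14] B. Ya. Levit, "Asymptotically efficient estimation of nonlinear functionals," *Probl. Inform. Transm.*, vol. 14, pp. 204–209, 1978.

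[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge, U.K.: Cambridge Univ. Press, 2025.

[17] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. 52nd IEEE Symp. Foundations of Computer Science*, 2011, pp. 403–412.

[18] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 62, pp. 3702–3720, 2016.
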